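# Estimation and Detection in Weighted Tensor Product Spaces When the Order of Variables Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**—A function of $d$ variables is observed in Gaussian white noise of intensity $\varepsilon$. After an unknown permutation of its variables, it lies in the unit ball of a weighted tensor product space with fixed, known weight and smoothness sequences. For all nondecreasing unbounded sequences we find the minimax risk up to absolute constants. When $d\to\infty$ and $\varepsilon^2\log d\to0$, we find the separation rate up to a power of $\log(1/\varepsilon)$. For smoothness $\sigma$, weights $j^s$ and $d=\varepsilon^{-\kappa}$, ignorance of the order never changes the exponent of estimation, and it changes the exponent of detection if and only if $s<2\sigma$. If $s\le\sigma$, the detection exponent has infinitely many phase transitions in $\kappa$. For analytic functions with exponential weights we obtain sharp constants in both problems, in a range of dimensions that includes $d=\varepsilon^{-\kappa}$.

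**Key words:** nonparametric estimation, signal detection, weighted tensor product space, unknown permutation, phase transition.

**Mathematics Subject Classification:** primary 62G10; secondary 62G20.

## 1. INTRODUCTION

Let a signal $f\in L_2([0,1]^d)$ be observed in Gaussian white noise of intensity $\varepsilon$. In a tensor product orthonormal basis the data are

$$X_\ell=\theta_\ell+\varepsilon\xi_\ell,\qquad \ell\in\mathbf Z^d,\tag{1}$$

where $\theta_\ell$ are the coefficients of $f$ and $\xi_\ell$ are independent standard normal variables. We study estimation of $f$ under quadratic loss, and testing $f=0$ against $\|f\|_2\ge r$. The dimension $d=d_\varepsilon$ grows as $\varepsilon\to0$.

The weighted spaces of Sloan and Woźniakowski [20] offer a way around the curse of dimensionality in these problems. For smoothness $\sigma$ and weights $j^s$, Ingster and Suslina [12] showed that the estimation and separation rates are

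$$\varepsilon^{2/(2+h^*)+o(1)}\quad\text{and}\quad \varepsilon^{4/(4+h^*)+o(1)},\qquad h^*=\max(1/s,1/\sigma),\tag{2}$$

even for $d=\infty$. Ingster and Stepanova [10] gave a scheme for general weights, based on a counting function, and found sharp asymptotics for analytic functions with exponential weights. See [9] for the regression model.

These results use two assumptions. The importance of the variables decays, and the statistician knows which variable comes first, which second, and so on. The second assumption is seldom met. We remove it and determine how much of the gain survives.

Estimation turns out to be robust: for $d=\varepsilon^{-\kappa}$ the first rate in (2) remains valid. Detection does not. For example, if $s\le\sigma$, the separation rate becomes $\varepsilon^{\rho(\kappa)+o(1)}$, where

$$\rho(\kappa)=\max_{n\ge1}\ \frac{4(2^n-1)-(2^n-1-n)\kappa}{4(2^n-1)+2^n/s}.\tag{3}$$

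Every $n$ gives the maximum on its own interval of values of $\kappa$. As $\kappa$ grows, the exponent passes through infinitely many linear pieces, from the testing exponent in (2) down to the estimation exponent. In the $n$th phase our least favorable signals are interactions of $n$ variables. These variables range over sets of sizes $d^{1-q},d^{1-2q},d^{1-4q},\dots$ for a suitable $q$.

Formula (3) follows from the main result, Theorem 2, which covers arbitrary fixed weight and smoothness sequences. It replaces the counting function of [10] by the least cost of covering the relevant indices by orbits of permutation groups. The resulting balance equation gives the separation rate up to a power of $\log(1/\varepsilon)$, provided $d\to\infty$ and $\varepsilon^2\log d\to0$.

The closest results on detection concern sparse vectors [3] and sparse additive functions [7], [8], [15]. These models have no interactions, and their main transition occurs at $\sqrt d$ active variables. It corresponds to the first corner of (3). Planted submatrices [4], [14] and subgraphs [6] involve interactions of order two with positive signals. Tests that scan over one index and sum over the other are known in that setting. A general second moment functional is studied in [1] and shown to be sharp under regularity conditions on the signal set. Estimation with unknown sets of interacting variables is treated in [5], and noiseless approximation with unknown anisotropy in [2]. To our knowledge, separation rates for weighted tensor product spaces with unknown order were not available, even on the logarithmic scale.

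Section 2 states the problems, and Section 3 introduces the tools. Section 4 gives the rates, and Section 5 the sharp constants for the analytic class of [10]. Appendices I and II contain the proofs of Theorems 1 and 2. The lemmas are proved in Appendix III.

## 2. STATEMENT OF THE PROBLEMS

### 2.1. Weighted Tensor Product Space with Unknown Order. Examples

Fix sequences, known and independent of $\varepsilon$, such that

$$1<\lambda_1\le\lambda_2\le\dots\to\infty,\qquad 1\le\gamma_1\le\gamma_2\le\dots\to\infty.$$

Write $[m]=\{1,\dots,m\}$, and let $e_j$ be the unit vectors of $\mathbf Z^d$. For $\ell=(l_1,\dots,l_d)$ put $\operatorname{supp}\ell=\{j:l_j\ne0\}$, and call $|\operatorname{supp}\ell|$ the *order* of $\ell$. As in [10], the unit ball is

$$\mathcal F_d=\Big\{f:\sum_\ell c_\ell^2\theta_\ell^2\le1\Big\},\qquad c_\ell=\prod_{j\in\operatorname{supp}\ell}\gamma_j\lambda_{|l_j|}.$$

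A permutation $\pi$ of $[d]$ acts on indices by $(\pi\ell)_{\pi(j)}=l_j$, and on arrays by $(\pi\theta)_\ell=\theta_{\pi^{-1}\ell}$. This amounts to permuting the arguments of $f$. Our parameter set is

$$\mathcal U_d=\bigcup_\pi\pi\mathcal F_d.$$

**Example 1.** The Sloan–Woźniakowski space has $\lambda_l=Al^\sigma$ and $\gamma_j=j^s$, where $A>1$ and $s,\sigma>0$.

**Example 2.** The space of analytic functions with exponential weights has $\lambda_l=e^{\alpha l}$ and $\gamma_j=e^{\mu j}$, where $\alpha,\mu>0$.

### 2.2. Estimation and Detection

The minimax risk and the minimax total error probability are

$$R_\varepsilon^2(\mathcal U_d)=\inf_{\hat f}\sup_{f\in\mathcal U_d}\mathbf E_f\|\hat f-f\|_2^2,$$

$$\Gamma_\varepsilon(r)=\inf_\psi\Big\{\mathbf E_0\psi+\sup_{f\in\mathcal U_d,\ \|f\|_2\ge r}\mathbf E_f(1-\psi)\Big\}.$$

For $r>1$ the alternative is empty, and we set $\Gamma_\varepsilon(r)=0$. Throughout, $L=\log(1/\varepsilon)$. Limits are taken as $\varepsilon\to0$ unless stated otherwise.

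## 3. BASIC ELEMENTS OF THE STUDY

### 3.1. Counting Functions

For $t\ge1$ put

$$\mathcal N(t)=\{\ell\in\mathbf Z^d:c_\ell\le t\},\qquad N(t)=|\mathcal N(t)|,\qquad J(t)=|\{j\le d:\gamma_j\lambda_1\le t\}|.$$

All indices in $\mathcal N(t)$ are supported in $[J(t)]$. Let $k(t)$ be their largest order. Since $\gamma_1\cdots\gamma_{k(t)}\le t$,

$$k(t)=o(\log t)\quad\text{as } t\to\infty,\text{ uniformly in } d.\tag{4}$$

Monotonicity of the weights gives

$$\ell\in\mathcal N(t),\quad \pi(j)\le j\text{ on }\operatorname{supp}\ell\quad\Longrightarrow\quad\pi\ell\in\mathcal N(t).\tag{5}$$

When the order is known, the rates are $1/T$, where $T$ solves $\varepsilon^2T^2N(T)\asymp1$ for estimation and $\varepsilon^4T^4N(T)\asymp1$ for detection [10, Section 3.1].

We need a second counting function. For $S\subset[d]$, let $\mathfrak S_S$ be the group of permutations fixing every point of $S$. For $0\le m\le d$, an *$m$-orbit* is an orbit of $\mathfrak S_{[m]}$ in $\mathbf Z^d$. The *cost* of an $m$-orbit $O$ is $(m+1)|O|$. Define

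$$N_*(t)=\min\Big\{\sum_\nu(m_\nu+1)|O_\nu|:\ \mathcal N(t)\subset\bigcup_\nu O_\nu,\ \ O_\nu\text{ is an }m_\nu\text{-orbit}\Big\}.\tag{6}$$

The cost reflects a test that searches for the $m$ leading variables and sums $X_\ell^2$ over all positions of the others. We have

$$N\le N_*\le(J+1)N,\qquad \min(J,\sqrt d)\le\sqrt{N_*}.\tag{7}$$

For the upper bound on $N_*$, note that each point of $\mathcal N(t)$ is a $J$-orbit. For the last inequality, consider the points $\pm e_j$, $j\le J$. If one of them is covered by an $m$-orbit with $m<j$, that orbit costs $(m+1)(d-m)\ge d$. Otherwise they are covered by singletons, at total cost at least $J^2$.

### 3.2. Probability Measures

Let $w\ge0$ be a function supported on $\mathcal N(t)$, with total mass $W>0$, and let $r\le1/t$. Choose $\pi$ uniformly and set

$$\theta_\ell=\pm r\sqrt{(\pi w)(\ell)/W}$$

with independent fair signs. This prior is supported on the alternative. Its likelihood ratio $\Lambda$ satisfies

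$$\mathbf E_0\Lambda^2=\mathbf E\prod_\ell\cosh\frac{r^2\sqrt{w(\ell)(\pi w)(\ell)}}{\varepsilon^2W}\le\mathbf Ee^{\beta Y},\qquad Y=\langle w,\pi w\rangle,\quad\beta=\frac{r^4}{2\varepsilon^4W^2}.\tag{8}$$

As usual [11], $\mathbf E_0\Lambda^2\to1$ implies $\Gamma_\varepsilon(r)\to1$.

Put $K_n=|[n]\cap\pi[n]|$. We have $\mathbf P(\pi S\subset[n])\le(n/d)^{|S|}$ for every $S$. Summing over $S\subset[n]$ gives, for real $y\ge0$ and integer $p\ge1$,

$$\mathbf Ee^{yK_n}\le\exp(n^2e^y/d),\qquad \mathbf P(K_n\ge p)\le(n^2/d)^p.\tag{9}$$

The following lemma is the key to the lower bound.

**Lemma 1.** *Let $t\ge\gamma_1\lambda_1$ and $k=k(t)$. There is a function $w\ge0$ supported on $\mathcal N(t)$ such that*

$$W\ge\tfrac14\sqrt{N_*(t)},\qquad \mathbf EY^n\le n!\,(24k^3)^n\ \ (n\ge1),\qquad Y\le28k^2K_{J(t)}.$$

### 3.3. Tests

Let nonempty finite sets $B_1,\dots,B_I$ cover $\mathcal N(t)$. Suppose that $B_i$ has at most $d^{q_i}$ distinct images $\pi B_i$. For $y\ge1$ put

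$$z_i=2\sqrt{|B_i|(y+q_i\log d)}+2(y+q_i\log d).$$

We reject the null hypothesis if $\sum_{\ell\in\pi B_i}(X_\ell^2/\varepsilon^2-1)>z_i$ for some $i$ and $\pi$.

**Lemma 2.** *If $0<\eta\le1$ and $r^2-t^{-2}\ge(1+\eta)\varepsilon^2\sum_iz_i$, the total error probability of this test is at most $Ie^{-y}+5/(\eta^2y)$.*

## 4. RATE OPTIMALITY

### 4.1. General Case

**Theorem 1.** *For all $d\ge1$ and $0<\varepsilon\le1$, with absolute constants,*

$$R_\varepsilon^2(\mathcal U_d)\asymp\inf_{t\ge1}\{t^{-2}+\varepsilon^2D(t)\},\qquad D(t)=N(t)+J(t)\log\frac{ed}{J(t)},$$

*where the last term is zero if $J(t)=0$.*

In particular, uniformly consistent estimation is possible if and only if $\varepsilon^2\log d\to0$.

For the detection problem put

$$V(t)=\sqrt{N_*(t)\log d}+\min\{J(t),\sqrt d\}\log d,\qquad T=\sup\{t\ge1:\varepsilon^2t^2V(t)\le1\}.\tag{10}$$

**Theorem 2.** *Assume that $d\to\infty$ and $\varepsilon^2\log d\to0$. Let $t=t_\varepsilon\to\infty$ with $t\le\varepsilon^{-2}$.*

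*(i) If $r^2\le\min\{t^{-2},\,L^{-5/2}\varepsilon^2V(t)\}$, then $\Gamma_\varepsilon(r)\to1$.*

*(ii) If $r^2\ge t^{-2}+L^2\varepsilon^2V(t)$, then $\Gamma_\varepsilon(r)\to0$.*

*Consequently, the separation rate is $1/T$ up to a power of $L$:*

$$\Gamma_\varepsilon\big(L^{-5/4}/(2T)\big)\to1,\qquad\Gamma_\varepsilon(3L/T)\to0.\tag{11}$$

**Remark 1.** The logarithmic gap does not grow with $d$, which may be exponentially large. We do not claim that the powers of $L$ are optimal. Our procedures use exhaustive search, and computational efficiency is not addressed.

### 4.2. Log-Asymptotics. Phase Transitions

Assume that the limits

$$a=\lim_{j\to\infty}\frac{\log j}{\log\gamma_j},\qquad b=\lim_{l\to\infty}\frac{\log l}{\log\lambda_l}\tag{12}$$

exist and are finite, and put $h^*=\max(a,b)$. This covers all five examples of [10]. In our Example 1, $a=1/s$ and $b=1/\sigma$.

For $x,\kappa,\rho\ge0$ define

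$$g(x,\kappa)=\inf_{n\ge1}\Big\{\kappa+\frac{2^nx-n\kappa}{2^n-1}\Big\},\qquad\Psi(\rho,\kappa)=\max_{0\le y\le\rho}\{g(ay,\kappa)+b(\rho-y)\}.\tag{13}$$

Let $x_n=n-1+2^{-n}$ for $n\ge0$. For $\kappa>0$, the $n$th line in (13) joins the points $(x_{n-1}\kappa,(n-1)\kappa)$ and $(x_n\kappa,n\kappa)$. Its slope $2^n/(2^n-1)$ decreases in $n$. Hence $g(\cdot,\kappa)$ is the concave polygonal function through these points.

**Lemma 3.** *Assume (12). If $H=\log t\to\infty$ and $\log d\asymp H$, then*

$$\log N(t)=h^*H+o(H),\qquad\log N_*(t)=\Psi(H,\log d)+o(H).$$

**Theorem 3.** *Assume (12), and let $(\log d)/L\to\kappa\in(0,\infty)$. Then*

$$R_\varepsilon(\mathcal U_d)=\varepsilon^{2/(2+h^*)+o(1)}.$$

*Let $\rho(\kappa)$ be the root of $4\rho+\Psi(\rho,\kappa)=4$. Then $\Gamma_\varepsilon(\varepsilon^{\rho'})$ tends to $0$ for $\rho'<\rho(\kappa)$ and to $1$ for $\rho'>\rho(\kappa)$. The exponent has the following form.*

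*(i) If $b\ge2a$, then $\rho(\kappa)=4/(4+h^*)$ for all $\kappa$.*

*(ii) If $b<2a$, then $\rho(\kappa)<4/(4+h^*)$ for all $\kappa>0$. The graph of $\rho$ is a polygonal line issuing from $(0,4/(4+h^*))$. Its corners are exactly the points*

$$(\kappa_n,\rho_n)=\Big(\frac{4a}{na+4x_n},\ \frac{4x_n}{na+4x_n}\Big),\qquad n\ge1,\quad(1-2^{-n})b<a,$$

*and $\rho(\kappa)=2/(2+a)$ for $\kappa\ge\kappa_1$. There are infinitely many corners if and only if $a\ge b$.*

*Proof.* We have $N\le D\le N(2+\log d)$. The assertion on estimation follows from Theorem 1 and Lemma 3.

By (7), $\sqrt{N_*}\le V\le2\sqrt{N_*}\log d$. For $t=\varepsilon^{-\rho'}$ with fixed $\rho'>0$, Lemma 3 therefore gives

$$\log\big(\varepsilon^4t^4V^2(t)\big)=\big(4\rho'+\Psi(\rho',\kappa)-4+o(1)\big)L.$$

Hence $\log T\sim\rho(\kappa)L$, and (11) yields the assertion on $\Gamma_\varepsilon$.

It remains to describe the root. If $b\ge2a$, the maximum in (13) is attained at $y=0$. Then $\Psi=b\rho$, which proves (i).

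Let $b<2a$. Then $\Psi(\rho,\kappa)>h^*\rho$ for $\rho,\kappa>0$. To see this, take $y=\rho$ if $a\ge b$, and a small $y>0$ otherwise.

The concave function $g(ay,\kappa)-by$ increases on its $n$th piece exactly when $(1-2^{-n})b<a$. Let $n_*\le\infty$ be the number of such $n$. If $n_*=\infty$, the maximum in (13) is attained at $y=\rho$. Otherwise it is attained at $y=\min(\rho,x_{n_*}\kappa/a)$.

Thus $\Psi$ is linear on each of the cones cut out by the rays $a\rho=x_n\kappa$, $1\le n\le n_*$. Its slope in $\rho$ jumps across each ray. It equals $n\kappa$ on the $n$th ray, $2a\rho$ when $a\rho\le x_1\kappa$, and $h^*\rho$ when $\kappa=0$. The level set $4\rho+\Psi=4$ is therefore the line described in (ii). □

If $a\ge b$, then $\Psi=g(a\rho,\kappa)$. Solving the equation for each line in (13) and taking the largest root gives (3). For $s=\sigma=1$ the first corners are

$$(4/3,\,2/3),\qquad(4/7,\,5/7),\qquad(8/23,\,17/23),$$

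and the corners accumulate at $(0,4/5)$.

## 5. SHARP OPTIMALITY

Consider Example 2, and assume that, for some fixed $C_0$,

$$\log d/\log L\to\infty,\qquad\log d\le L^{C_0}.\tag{14}$$

For $\log t=O(L)$ the function $N(t)$ then coincides with its version for $d=\infty$. Put

$$G(h)=\frac2{e^{\alpha h}-1},\qquad Z(h)=\sum_{j\ge1}\log\big(1+G(h)e^{-h\mu j}\big),$$

and let $h=h(H)$ minimize $Z(h)+hH$. We use the following results of [10, (42)–(44), (56) and Section 5.1]. The function $N$ is slowly varying and, as $H\to\infty$,

$$h\sim\frac{\log H}{\sqrt{8\mu H}},\qquad N(e^H)\asymp\frac{e^{Z(h)+hH}}{H^{1/4}\sqrt{\log H}},\qquad\log N(e^H)\sim\frac{\sqrt H\log H}{\sqrt{2\mu}}.\tag{15}$$

For $\log t\sim L$, about $L/\mu$ variables occur in $\mathcal N(t)$. The next lemma shows that the number a test has to locate is much smaller, namely

$$m_*=\sqrt{8L/\mu}.$$

**Lemma 4.** *In Example 2, assume (14) and let $\log t\sim L$.*

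*(i) For fixed $x>1$, at most $L^{1-x+o(1)}N(t)$ indices in $\mathcal N(t)$ involve a variable $j>xm_*$.*

*(ii) Fix $0<\delta<1/2$. For small $\varepsilon$ and every set $U$ of at least $\delta m_*/2$ variables $j\le(1-\delta)m_*$, at most $\exp(-L^{\delta/2})N(t)$ indices in $\mathcal N(t)$ vanish on $U$.*

**Theorem 4.** *In Example 2, assume (14) and put*

$$T_0=\sup\{t:\varepsilon^2t^2N(t)\le1\},\qquad T_1=\sup\{t:4\varepsilon^4t^4N(t)\,m_*\log d\le1\}.$$

*Then $R_\varepsilon(\mathcal U_d)\sim R_\varepsilon(\mathcal F_d)\sim1/T_0$. Moreover, for every fixed $0<\eta<1$,*

$$\Gamma_\varepsilon\big((1-\eta)/T_1\big)\to1,\qquad\Gamma_\varepsilon\big((1+\eta)/T_1\big)\to0.$$

*Proof.* We have $\log T_0\sim\log T_1\sim L$. By slow variation, the expressions defining $T_0$ and $T_1$ tend to $1$ at these points. By (15), $N(T_0)$ and $N(T_1)$ exceed every power of $L$.

*Estimation.* Fix $B>1$. Inequality (17) of Appendix I, with $t=BT_0$ and $M\le d^{J(t)}$, gives

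$$R_\varepsilon^2(\mathcal U_d)\le(1+B^{-2}+o(1))T_0^{-2}.$$

The van Trees bound [10, (71)] gives $R_\varepsilon^2(\mathcal F_d)\ge\varepsilon^2N(t)/(1+10\varepsilon^2t^2N(t))$ for every $t$. Take $t=T_0/B$ here, and let $B\to\infty$.

*Detection, upper bound.* Let $r=(1+\eta)/T_1$, $t=T_1/\eta$ and $N=N(T_1)$. Split $\mathcal N(t)$ into three sets according to the largest variable involved, with cuts at $(1+\eta)m_*$ and $2m_*$. By Lemma 4(i), their sizes are at most

$$(1+o(1))N,\qquad L^{-\eta+o(1)}N,\qquad L^{-1+o(1)}N.$$

We may take $q_1=(1+\eta)m_*$, $q_2=2m_*$ and $q_3=J(t)=O(L)$. With $y=\log d$,

$$\sum_iz_i\le(2+o(1))\sqrt{(1+\eta)Nm_*\log d}=\frac{\sqrt{1+\eta}+o(1)}{\varepsilon^2T_1^2}.$$

Since $r^2-t^{-2}=(1+2\eta)T_1^{-2}$ and $1+2\eta>(1+\eta)^{3/2}$, Lemma 2 applies.

*Detection, lower bound.* Let $r=(1-\eta)/T_1$, $A=\mathcal N(T_1)$ and $v=r^2/(\varepsilon^2N)$. Then $v\to0$ and $Nv^2/4\sim(1-\eta)^4m_*\log d$. Use the prior of Section 3.2 with $w=\mathbf 1_A$. Given $\pi$, its likelihood ratio is

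$$\Lambda_\pi=\prod_{\ell\in\pi A}e^{-v/2}\cosh(\sqrt v\,X_\ell/\varepsilon).$$

We have $\log\cosh x=x^2/2-x^4/12+O(x^6)$. Hence, under the law with density $\Lambda_\pi$, the variable $\log\Lambda_\pi$ has mean $(1+o(1))Nv^2/4$ and variance $O(Nv^2)$. By Chebyshev's inequality, the truncated ratio

$$\tilde\Lambda_\pi=\Lambda_\pi\mathbf 1\{\Lambda_\pi\le d^{(1-\eta)m_*}\}$$

has null expectation $1-o(1)$. Also

$$\mathbf E_0\tilde\Lambda_\pi\tilde\Lambda_{\pi'}\le\min\big\{d^{(1-\eta)m_*},\ \exp(v^2|\pi A\cap\pi'A|/2)\big\}.\tag{16}$$

Put $\delta=\eta/3$ and $J=J(T_1)$. Suppose that $|\pi[J]\cap\pi'[J]|\le(1-2\delta)m_*$. Then Lemma 4(ii) applies to

$$U=\{j\le(1-\delta)m_*:\pi(j)\notin\pi'[J]\}.$$

Every $\ell\in A$ with $\pi\ell\in\pi'A$ vanishes on $U$. So the second bound in (16) is $1+o(1)$.

By (9) and (14), the remaining pairs $(\pi,\pi')$ have probability at most $d^{-(1-2\delta-o(1))m_*}$. By the first bound in (16), they contribute $o(1)$ to the average over pairs.

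Thus the average of $\tilde\Lambda_\pi$ over $\pi$ tends to $1$ in $L_2(\mathbf P_0)$. The part removed by truncation tends to $0$ in $L_1(\mathbf P_0)$. Hence $\mathbf E_0|\Lambda-1|\to0$, and $\Gamma_\varepsilon(r)\to1$. □

## APPENDIX I: ESTIMATION PROBLEM

We prove Theorem 1.

**Upper bound.** Leung and Barron [17] proved that, for any $M$ projection estimators in a finite-dimensional model (1), a suitable mixture has risk at most the smallest of their risks plus $4\varepsilon^2\log M$. Let $M$ be the number of distinct sets $\pi\mathcal N(t)$, and use the projections onto these sets of coordinates. This gives

$$R_\varepsilon^2(\mathcal U_d)\le t^{-2}+\varepsilon^2N(t)+4\varepsilon^2\log M.\tag{17}$$

To bound $M$, let $\delta_j$ be the number of indices in $\mathcal N(t)$ with $l_j\ne0$. For $i<j$, the transposition $(ij)$ maps

$$\{\ell\in\mathcal N(t):l_i=0,\ l_j\ne0\}\quad\text{injectively into}\quad\{\ell\in\mathcal N(t):l_i\ne0,\ l_j=0\}.$$

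It preserves $c_\ell$ when $l_i,l_j$ are both zero or both nonzero. So if $\delta_i=\delta_j$, it preserves $\mathcal N(t)$. Hence $M$ is at most the number of rearrangements of $(\delta_1,\dots,\delta_d)$. The sum of $\prod_jn_j^{-2}$ over all $J$-tuples of positive integers is $\zeta(2)^J$, and therefore

$$M\le\binom dJ\zeta(2)^J\prod_{j\le J}\delta_j^2.$$

No index in $\mathcal N(t)$ involves two variables $j_1>j_2>\sqrt N$. Otherwise $\mathcal N(t)$ would contain all $\pm e_i\pm e_{i'}$ with $i<i'\le j_2+1$, and there are more than $N$ of these. It follows that

$$\sum_{j\le J}\log\delta_j\le\sqrt N\log N+\sum_{j>\sqrt N}\delta_j\le2N.$$

Thus $\log M\le J\log(ed/J)+5N$, and (17) gives the upper bound.

**Lower bound.** We use a standard consequence of the Fano and Varshamov–Gilbert lemmas; see [18, Chapter 4]. For $1\le p\le n$, the minimax risk over the vectors in $\mathbf R^n$ with at most $p$ nonzero entries and norm at most $r$ is at least

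$$c\min\{r^2,\varepsilon^2p\log(en/p)\},$$

where $c>0$ is absolute. Take $r=1/t$. Apply the bound to the coordinates in $\mathcal N(t)$ with $p=n=N$, and to the coordinates $e_1,\dots,e_d$ with $p=J$. We obtain $R_\varepsilon^2(\mathcal U_d)\ge c'\min\{t^{-2},\varepsilon^2D(t)\}$.

Let $t_0=\inf\{t\ge1:\varepsilon^2t^2D(t)\ge1\}$. Since $D$ is nondecreasing, the choice $t=2t_0$ gives $R_\varepsilon^2(\mathcal U_d)\ge c't_0^{-2}/4$. The infimum in Theorem 1 is at most $2t_0^{-2}$. For $t_0>1$ this follows by letting $t\uparrow t_0$, and for $t_0=1$ from $D(1)=1$. □

## APPENDIX II: DETECTION PROBLEM

We prove Theorem 2. By (4), $k=k(t)=o(L)$.

**Lower bound.** There are three cases.

*Case 1: $d\le\varepsilon^{-16}$.* By (7), $V\le32L\sqrt{N_*}$. For the function $w$ of Lemma 1, the coefficient in (8) is $\beta=O(L^{-3})$. Hence

$$\mathbf Ee^{\beta Y}\le(1-24k^3\beta)^{-1}\to1.$$

*Case 2: $d>\varepsilon^{-16}$, and either $J>\varepsilon^{-2}$ or $J\log d\ge V/2$.* Let $n=\min(J,\lceil\varepsilon^{-2}\rceil)$, so that $n\le d^{1/4}$. Let $w$ be the indicator of $\{e_1,\dots,e_n\}$. The equality in (8) and the bound $\cosh y\le e^y$ give $\mathbf E_0\Lambda^2\le\mathbf Ee^{yK_n}$, where

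$$y=\frac{r^2}{\varepsilon^2n}\le\max\{1,2L^{-5/2}\log d\}\le\tfrac14\log d.$$

By (9), $\mathbf E_0\Lambda^2\le\exp(d^{-1/4})\to1$.

*Case 3: $d>\varepsilon^{-16}$, $J\le\varepsilon^{-2}$ and $J\log d<V/2$.* Now $V\le2\sqrt{N_*\log d}$. For the function $w$ of Lemma 1 we get $\beta\le32L^{-5}\log d$. Therefore $\beta Y\le\frac14K_J\log d$ for small $\varepsilon$, and (9) applies again.

**Upper bound.** We may assume $r\le1$. Then $V\le\varepsilon^{-2}$ and $N_*\le\varepsilon^{-4}$.

Take an optimal cover in (6). Each of its orbits meets $\mathcal N(t)$, so its points have order at most $k$. Also $m_\nu\le J$, because otherwise $O_\nu$ would be a singleton that is cheaper as a $J$-orbit.

Let $B_i$ be the union of the orbits with $2^i\le m_\nu+1<2^{i+1}$, and discard the empty sets. Then $\sum_i2^i|B_i|\le N_*$, so the number of sets is $I=O(L)$.

The image $\pi B_i$ is determined by the values of $\pi$ on $[\min(J,2^{i+1})]$. It is also determined by the values of $\pi$ on the at most $k|B_i|$ variables occurring in $B_i$. So we may take

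$$q_i=\min\{J,2^{i+1},k|B_i|\}\le\min\{J,\sqrt{2kN_*}\}.$$

If $J\le\sqrt d$, then $q_i\log d\le V$. Otherwise $\sqrt d\le V\le\varepsilon^{-2}$, so $\log d\le4L$ and $q_i\log d\le\sqrt{8kL}\,V$. In both cases $q_i\log d=o(LV)$. With $y=L$, the Cauchy–Schwarz inequality gives

$$\sum_iz_i\le2\sqrt{IN_*(L+2\log d)}+2I\big(L+o(LV)\big)=o(L^2V),$$

because $V\to\infty$. Lemma 2 with $\eta=1$ proves (ii).

**Proof of (11).** For fixed $t$ we have $V(t)=O(\log d)$, so $T\to\infty$. Also $T\le1/\varepsilon$, and $V$ is nondecreasing. Apply (i) with $t=2T$ and (ii) with $t=T/2$. □

## APPENDIX III: PROOFS OF LEMMAS

**Proof of Lemma 1.** Let $P_S$ be the operator of averaging over $\mathfrak S_S$, and write $P_m=P_{[m]}$. These are orthogonal projections in $\ell_2(\mathbf Z^d)$ that preserve positivity. They satisfy $\pi P_S=P_{\pi S}\pi$, and $P_SP_{S'}=P_S$ for $S\subset S'$.

We shall construct $w$ with the required mass, with $w(0)=0$, and such that

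$$\|P_Sw\|^2\le4+24k^2|S|\qquad\text{for every }S\subset[d].\tag{18}$$

*Step 1: initial segments.* This step is the tree form of Frostman's lemma; cf. [19, Chapter 8]. Consider measures $u$ on $\mathcal N(t)$ such that $u(O)\le(m+1)|O|$ for every $m$ and every $m$-orbit $O$. Choose one of largest mass.

Every point of $\mathcal N(t)$ lies in an orbit whose constraint is tight, since otherwise the mass could be increased. Any two orbits are nested or disjoint. Hence the maximal tight orbits form a disjoint cover, and the mass of $u$ is at least $N_*$. The constraints show that it is also at most $N_*$. Therefore

$$\|P_mu\|^2=\sum_{m\text{-orbits }O}\frac{u(O)^2}{|O|}\le(m+1)N_*.$$

Put $v=u\mathbf 1_{\{\ell\ne0\}}/\sqrt{N_*}$. Then $\|P_mv\|^2\le m+1$ for all $m$. Since $u(0)\le1$ and $N_*\ge3$, the mass of $v$ is at least $\sqrt{N_*}/2$.

*Step 2: smoothing.* The support of an index meets at most $k$ residue classes modulo $2k$. So there is a class $R\subset[d]$ such that $v'=v\mathbf 1_{\{\operatorname{supp}\ell\cap R=\emptyset\}}$ retains at least half of the mass of $v$.

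Let $\tau$ be a permutation that maps $[d]\setminus R$ increasingly onto an initial segment. Then

$$\tau(j)+\lfloor\tau(j)/2k\rfloor\le j\quad(j\notin R),\qquad\tau^{-1}[n]\subset[\min(2n,d)].\tag{19}$$

The first relation holds because $j-\tau(j)=|R\cap[j]|$. The second holds because $R$ contains no two consecutive integers.

Define $n_0=0$ and

$$n_i=n_{i-1}+1+\lfloor(n_{i-1}+1)/2k\rfloor,\qquad I_i=(n_{i-1},n_i].$$

Then $n_i+1\le3k|I_i|$. If $j\notin R$ and $\tau(j)\in I_i$, then (19) gives $n_i\le j\le d$. We keep only the blocks $I_i$ contained in $[d]$.

Let $Q$ be the operator of averaging over permutations within these blocks, and put $w=Q\tau v'$. By the preceding observation and (5), $w$ is supported on $\mathcal N(t)\setminus\{0\}$. Its mass is at least $\sqrt{N_*}/4$. Since $Q$ commutes with $P_{n_i}$, (19) yields

$$\|P_{n_i}w\|^2\le\|P_{\tau^{-1}[n_i]}v'\|^2\le2n_i+1,\qquad\|w\|^2\le d+1.\tag{20}$$

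*Step 3: proof of (18).* If $k|S|>d/4$, then (18) follows from the second bound in (20). Assume that $k|S|\le d/4$.

Consider the indices of order at most $k$. Let $\Omega_0$ consist of those whose support misses $S$. For $i\ge1$, let $\Omega_i$ consist of those with $\max(S\cap\operatorname{supp}\ell)\in I_i$. These sets are disjoint and $\mathfrak S_S$-invariant, and they cover the support of $w$.

Fix $i$. Put $n=n_i$ if $n_i\le d/2$, and $n=d$ otherwise. In both cases $\|P_nw\|^2\le2n_i+1$. We claim that

$$P_{S\cup[n]}w\le2P_nw\quad\text{on }\Omega_i.$$

This is trivial for $n=d$. Otherwise let $\ell\in\Omega_i$, and let $\pi$ be uniform in $\mathfrak S_{[n]}$. The support of $\pi\ell$ misses $S\setminus[n]$ with probability at least $1-k|S|/(d-n)\ge1/2$. Given this event, $\pi\ell$ is uniform on the $\mathfrak S_{S\cup[n]}$-orbit of $\ell$. Since $w\ge0$, the claim follows. Consequently,

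$$\|\mathbf 1_{\Omega_i}P_Sw\|^2=\|P_S(\mathbf 1_{\Omega_i}P_{S\cup[n]}w)\|^2\le4\|\mathbf 1_{\Omega_i}P_nw\|^2.$$

For $i=0$ this is at most $4$.

For $i\ge1$, the function $P_nw$ is invariant under permutations of $I_i$. So the sums $\sum_{\ell:\,l_j\ne0}(P_nw)^2(\ell)$, $j\in I_i$, are all equal. Their total is at most $k\|P_nw\|^2$. Hence

$$\|\mathbf 1_{\Omega_i}P_nw\|^2\le\frac{k|S\cap I_i|}{|I_i|}(2n_i+1)\le6k^2|S\cap I_i|.$$

Summing over $i$ proves (18).

*Step 4: the overlap.* We use a conditioning argument in the manner of Janson, Oleszkiewicz and Ruciński [13]. Given that $\pi$ agrees with a permutation $\pi_0$ on $S$, the conditional mean of $Y$ is

$$\langle w,\pi_0P_Sw\rangle=\langle P_S\pi_0^{-1}w,P_Sw\rangle\le\|P_{\pi_0S}w\|\,\|P_Sw\|\le4+24k^2|S|.$$

Expand $Y^{n-1}$ using $Y=\sum_\ell w(\ell)w(\pi\ell)$. Each term is nonnegative and depends only on the restriction of $\pi$ to a set of at most $k(n-1)$ variables. Conditioning on that restriction, term by term, gives

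$$\mathbf EY^n\le24k^3n\,\mathbf EY^{n-1}.$$

The moment bound follows by induction.

Finally, only indices supported in $S=[J]\cap\pi[J]$ contribute to $\langle w,\pi w\rangle$. Such indices are fixed by $\mathfrak S_S$. By the Cauchy–Schwarz inequality,

$$Y\le\|P_Sw\|\,\|P_{\pi^{-1}S}w\|\le4+24k^2K_J.$$

If $K_J=0$, then $Y=0$ because $w(0)=0$. Hence $Y\le28k^2K_J$. □

**Proof of Lemma 2.** By [16, Lemma 1], $\mathbf P(\chi_n^2-n\ge2\sqrt{nx}+2x)\le e^{-x}$. A union bound shows that the type I error is at most $Ie^{-y}$.

Let $f\in\pi\mathcal F_d$ and $\|f\|_2\ge r$. Then $\sum_{\ell\in\pi\mathcal N(t)}\theta_\ell^2\ge r^2-t^{-2}$. So for some $i$ the statistic on $\pi B_i$ has mean $u\ge(1+\eta)z_i$. Its variance is $2|B_i|+4u$. Since $u-z_i\ge\max(\eta z_i,\eta u/2)$, Chebyshev's inequality bounds the type II error by

$$\frac{2|B_i|}{\eta^2z_i^2}+\frac8{\eta^2z_i}\le\frac5{\eta^2y}.\qquad\square$$

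**Proof of Lemma 3.** Write $\Delta=\log d$.

*Upper bounds.* Let $\ell\in\mathcal N(t)$ have support $j_1>\dots>j_\nu$, and set $j_i=1$ for $i>\nu$. Put

$$\Pi=\prod_{i\le\nu}j_i,\qquad F=\prod_{i\le\nu}|l_{j_i}|,\qquad y=\sum_{i\le\nu}\log\gamma_{j_i}\in[0,H].$$

For every $\eta>0$ we have $\log j\le(a+\eta)\log\gamma_j+C_\eta$, and similarly for $\lambda_l$. By (4), uniformly in $\ell$,

$$\log\Pi\le ay+o(H),\qquad\log F\le b(H-y)+o(H).\tag{21}$$

For $1\le i\le\nu+1$, define the *$i$th code* of $\ell$ to consist of

- the number $i$;
- the values $l_{j_1},\dots,l_{j_{i-1}}$, without their positions;
- the positions $j_i,\dots,j_\nu$, with their values.

Give this code the weight $\omega=Fj_i\cdots j_\nu$. By (21), $(i-1)!\,\omega\le\Pi F\le t^{h^*+o(1)}$. For fixed $\eta>0$ and $z=2\zeta(1+\eta)$, the sum over all distinct codes therefore satisfies

$$\sum\frac1\omega\le t^{\eta(h^*+1)}\sum_{i\ge1}\frac{z^{i-1}}{((i-1)!)^\eta}\prod_{j\ge1}(1+zj^{-1-\eta})=C_\eta t^{\eta(h^*+1)}.$$

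Thus $\sum1/\omega\le t^{o(1)}$. The first code determines $\ell$, so $N(t)\le t^{h^*+o(1)}$.

Now put $p_i=j_i\prod_{u<i}(d/j_u)$ for $i\ge1$. Comparing exponents gives, for every $n$, the identity

$$\prod_{i=1}^np_i^{\,2^{n-i}}=j_1\cdots j_n\;d^{\,2^n-1-n}.$$

The exponents on the left sum to $2^n-1$. Consequently,

$$\log\big(\Pi\min_ip_i\big)\le g(\log\Pi,\Delta).$$

The minimum is attained at some $i\le\nu+1$. For this $i$, cover $\ell$ by its $m$-orbit, where $m=j_i$ if $i\le\nu$ and $m=0$ if $i=\nu+1$. This orbit is determined by the $i$th code. Its cost is at most

$$2j_id^{\,i-1}=\frac{2p_i\Pi F}\omega\le\frac{\exp\{\Psi(H,\Delta)+o(H)\}}\omega.$$

Here we used (21) and the fact that $g$ is increasing and $2$-Lipschitz in its first argument. Summing over the codes gives the upper bound on $N_*$.

*Lower bounds.* Fix $0<\eta<1$, put $H'=(1-\eta)H$, and let $y\in[0,H']$. As $q$ ranges over $[2^{-n},2^{1-n}]$, the number $n-(2^n-1)q$ ranges over $[x_{n-1},x_n]$. So we can choose $n$ and such a $q$ with

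$$ay/\Delta=n-(2^n-1)q.$$

Here $n=O(1)$, because $\Delta\asymp H$. For $1\le i\le n$ put

$$v_i=\lceil d^{\,1-2^{i-1}q}\rceil,\qquad U_i=\big((n-i+1)v_i,\ (n-i+2)v_i\big],$$

and let $v_{n+1}=1$. Then $v_1\cdots v_n\asymp e^{ay}$. The intervals $U_1,\dots,U_n$ are disjoint and arranged in decreasing order. For large $d$ their integer points lie in $[2,d/2]$. Define

$$B=\big\{le_1+e_{j_1}+\dots+e_{j_n}:\ 1\le l\le\lceil e^{b(H'-y)}\rceil,\ j_i\in U_i\big\}.$$

By (12), $\log c_\ell\le H'+o(H)$ on $B$. This includes the case $a=0$, where the variables are bounded, and the case $b=0$, where $l=1$. So $B\subset\mathcal N(t)$ for large $t$, and $|B|\ge e^{ay+b(H'-y)}$. Taking $y=0$ or $y=H'$ and letting $\eta\to0$ gives the lower bound on $N$.

Let an $m$-orbit $O$ contain a point of $B$. Let $i\in\{0,\dots,n\}$ be the number of the variables $j_1,\dots,j_n$ of this point that exceed $m$. Then

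$$m+1\ge v_{i+1},\qquad|O|\ge cd^{\,i},\qquad|O\cap B|\le v_1\cdots v_i.$$

The second bound holds because $m\le d/2$ when $i\ge1$. The third holds because all points of $O\cap B$ share $l$ and $j_{i+1},\dots,j_n$. Therefore

$$\frac{(m+1)|O|}{|O\cap B|}\ge\frac{c\,v_{i+1}d^{\,i}}{v_1\cdots v_i}\ge c'd^{\,1-q}.$$

Indeed, for $i<n$ the exponent of $d$ is $1-2^iq+(2^i-1)q=1-q$. For $i=n$ it is $(2^n-1)q\ge1-q$.

Every cover of $B$ thus costs at least $c'd^{1-q}|B|$. Since $ay+(1-q)\Delta=g(ay,\Delta)$, maximizing over $y$ gives

$$\log N_*(t)\ge\Psi(H',\Delta)-O(1).$$

Finally, $\Psi(H',\Delta)\ge\Psi(H,\Delta)-\max(2a,b)\eta H$, and $\eta$ is arbitrary. □

**Proof of Lemma 4.** Let $H=\log t$ and $h=h(H)$. By (15),

$$h=L^{-1/2+o(1)},\qquad G(h)=L^{1/2+o(1)},\qquad h\mu m_*\sim\log L.\tag{22}$$

(i) Apply (15) at $H-y$, and use the minimizing property of $h(H-y)$. This gives

$$N(e^{H-y})\le Ce^{-hy}N(t),\qquad0\le y\le H/2.$$

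The number of indices in $\mathcal N(t)$ with $l_j=l\ne0$ is at most $N(e^{H-y})$, where $y=\mu j+\alpha|l|$. There are $O(H^2)$ pairs $(j,l)$ with $H/2<y\le H$, and each contributes at most $Ce^{-hH/2}N(t)$. Summing over $j>xm_*$ and $l\ne0$, we bound the required proportion by

$$C'G(h)h^{-1}e^{-h\mu xm_*}+O(H^2e^{-hH/2})=L^{1-x+o(1)}.$$

(ii) The number of indices in question is at most

$$t^h\sum_{\ell:\ \ell|_U=0}c_\ell^{-h}\le e^{hH+Z(h)}\prod_{j\in U}\big(1+G(h)e^{-h\mu j}\big)^{-1}.$$

By (15), $e^{hH+Z(h)}\le LN(t)$ for small $\varepsilon$. By (22), $G(h)e^{-h\mu j}\ge L^{-1/2+\delta+o(1)}$ on $U$. Since $|U|\ge c\sqrt L$, the product is at most $\exp(-L^{\delta+o(1)})$. □
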